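\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Beyond the Convex Barrier in Private and Robust Alignment:\\
from Logistic Regression to Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

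\begin{document}
\maketitle

\begin{abstract}
We study how much adversarial label corruption a polynomial-time alignment algorithm can withstand when the feature distribution is arbitrary. For linear Bradley--Terry rewards of norm at most $B$, known efficient methods stop at a corruption fraction of $1/B$, up to logarithmic factors. We give a polynomial-time algorithm that tolerates a fraction $g/B$, where $g=\exp(\Omega((\ln\ln B)^2))$ outgrows every power of $\ln B$, and estimates the preference probabilities to error $1/g$. The adversary is adaptive, and the labels may be locally privatized before or after it acts. As a consequence, halfspaces with margin $\gamma$ can be agnostically learned in polynomial time with approximation ratio $\gamma^{-1}\exp(-\Omega((\ln\ln\gamma^{-1})^2))$. To our knowledge, this is the first improvement on the ratio $\gamma^{-1}/\sqrt{\ln\gamma^{-1}}$ obtained in 2011--2012. It also beats the lower bound $\gamma^{-1}/\mathrm{polylog}(\gamma^{-1})$ that Daniely, Linial and Shalev-Shwartz proved for convex methods over a fixed feature space. The main tool is a kernel built from shortest paths between examples, whose function space can switch off the high-reward-gap comparisons of an unknown reward.
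\end{abstract}

\section{Introduction}
Offline alignment learns a policy from pairwise comparisons. Some of the labels may have been poisoned, and all of them may have been randomized for privacy. \citet{zhou2025unified} showed that, under linear models, RLHF and DPO with such labels both reduce to logistic regression. They analyzed a debiased maximum likelihood estimator for both orders in which corruption and privatization can occur.

Their bounds multiply the corruption term by $e^{B}$, where $B$ bounds the norm of the reward parameter. The true breakdown point of the estimator is at most of order $1/B$ (Remark~\ref{rem:mle}). The reason is that one flipped comparison with reward gap $B$ pulls on a convex loss as hard as $B$ honest comparisons with gap $1$. A learner would like to ignore comparisons with large gaps, but it cannot tell which ones they are without knowing the reward.

This is an old obstacle in learning theory. For agnostic learning of halfspaces with margin $\gamma$, the hinge loss has approximation ratio $O(1/\gamma)$. The best polynomial-time ratio we know of is $O(\gamma^{-1}/\sqrt{\ln\gamma^{-1}})$ \citep{long2011,birnbaum2012}. \citet{daniely2014} proved that changing the convex loss or the kernel, with both chosen before seeing the data, can save only polylogarithmic factors. This leaves the following question:
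\begin{center}
\emph{Can an efficient algorithm, without assumptions on the feature distribution,\\ tolerate more than a $\mathrm{polylog}(B)/B$ fraction of corrupted labels?}
\end{center}
We show that it can. Our contributions are as follows.

\smallskip\noindent\textbf{1. An Estimator Beyond the Barrier.}
For $g=\exp(\Theta((\ln\ln B)^2))$, a polynomial-time algorithm estimates the preference probabilities to mean absolute error $1/g$ from labels with a $g/B$ fraction of adaptive corruptions (Theorem~\ref{thm:main}). Its sample size does not depend on the dimension.

\smallskip\noindent\textbf{2. A New Ratio for Large-Margin Halfspaces.}
We obtain the polynomial-time approximation ratio $\gamma^{-1}\exp(-\Omega((\ln\ln\gamma^{-1})^2))$ for every distribution (Theorem~\ref{thm:half}). Hence the lower bound of \citet{daniely2014} does not extend to general efficient algorithms.

\smallskip\noindent\textbf{3. Private and Robust Alignment.}
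At the same corruption level, we get a policy whose win rate against every well-covered comparator is at least $1/2-o(1)$ (Theorem~\ref{thm:align}). If corruption follows privatization, the tolerated fraction is divided by the usual factor $c(\epsilon)$.

\smallskip\noindent\textbf{4. A Masking Lemma.}
We construct a random kernel from the examples. For any fixed direction, its function space is likely to contain a function of small norm that equals $1$ on most examples and, outside a negligible set, equals $0$ on all examples with a large projection on that direction (Lemma~\ref{lem:mask}). The algorithm never needs to find this mask.

\smallskip
The gain $g$ is superpolylogarithmic but subpolynomial. Our results are asymptotic in $B$, and we make no claim that the algorithm is practical.

\section{Related Work}
\textbf{Private and robust alignment.}
Our privacy and corruption models are those of \citet{zhou2025unified}, who build on the private estimator of \citet{chowdhury2024}. \citet{mandal2024} allow corrupted features as well. \citet{zhou2025square} and \citet{weng2026} treat general function classes under Huber contamination, in which the corrupted positions are random. Their bounds also carry a factor exponential in the reward range. Our adversary chooses the positions.

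\smallskip\noindent\textbf{Agnostic learning with a margin.}
Ratio $1$ is attainable in time $\exp(\widetilde O(1/\gamma))$ at constant accuracy \citep{shalev2011}, so the obstacle is computational. \citet{diakonikolas2019} study the tradeoff between time and ratio for proper learners. Under an assumption on random XOR formulas, \citet{daniely2016} rules out efficient learners with ratio $2^{\log^{1-\nu}(1/\gamma)}$ for every fixed $\nu>0$. For the special case of disjunctions, a polynomial improvement over the linear ratio is known \citep{awasthi2010}. Much stronger guarantees hold under distributional assumptions; see \citet{awasthi2022} and \citet{das2026}.

\smallskip\noindent\textbf{Techniques.}
Our outer loop is the auditing loop of multicalibration \citep{hebert2018}. Its analysis through the monotonicity of the link follows \citet{kakade2011} and \citet{gollakota2023}. The masking lemma uses ball growing as in sparse covers \citep{awerbuch1990}, and the random stopping time of online-to-batch conversion \citep{helmbold1995}. The halfspace reduction is a form of smooth boosting \citep{servedio2003}. The new ingredients are the shortest-path kernel and the mask that it contains.

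\section{Preliminaries}
\textbf{Offline Alignment.}
A prompt $s$ is drawn from $\rho$, and two responses $a^0,a^1$ are drawn independently from $\pi_{\mathrm{sft}}(\cdot|s)$. The reward is $r^\star(s,a)=\ip{\theta^\star}{\phi(s,a)}$, with a known feature map, $\|\phi\|\le1/2$ and $\|\theta^\star\|\le B$. Let $x=\phi(s,a^1)-\phi(s,a^0)\in\mathbb R^d$ and $\sigma(u)=1/(1+e^{-u})$. The label $y\in\{0,1\}$ satisfies
\[
\Pr(y=1\mid x)=p^\star(x):=\sigma(\ip{\theta^\star}{x}).
\]
We compare policies by win rate:
\[
\Gap(\hat\pi,\pi^\dagger):=\E\,\sigma\big(r^\star(s,a^\dagger)-r^\star(s,\hat a)\big)-\tfrac12,
\]
where $a^\dagger\sim\pi^\dagger(\cdot|s)$ and $\hat a\sim\hat\pi(\cdot|s)$ are independent given $s\sim\rho$.

\smallskip\noindent\textbf{Privacy and Corruption.}
Randomized response keeps each label with probability $\sigma(\epsilon)$ and flips it otherwise, which gives $\epsilon$-local differential privacy (LDP) for the labels. Let $c(\epsilon)=(e^\epsilon+1)/(e^\epsilon-1)$. The non-private case is $\epsilon=\infty$, with $c(\infty)=1$.

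\begin{definition}[CTL and LTC]
An adversary inspects the dataset and changes at most $\alpha n$ of its $n$ labels. Under \emph{Corruption-then-LDP} (CTL) it acts before randomized response. Under \emph{LDP-then-Corruption} (LTC) it acts afterwards. The learner receives $(x_i,z_i)_{i\le n}$. The \emph{effective corruption level} is $\bar\alpha=\alpha$ under CTL and $\bar\alpha=c(\epsilon)\alpha$ under LTC.
\end{definition}

Following \citet{zhou2025unified}, we debias the labels by setting $\tilde z_i=\frac12+c(\epsilon)(z_i-\frac12)$.

\begin{definition}[Preference estimation]\label{def:problem}
The features $x_i$ are i.i.d.\ from an arbitrary unknown distribution on the unit ball. Given $B$, $\epsilon$ and $(x_i,z_i)_{i\le n}$, the goal is to output a function $\hat p$ with values in $[0,1]$ and small $\err(\hat p):=\E|\hat p(x)-p^\star(x)|$. The function need not be a logistic model.
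\end{definition}

\begin{remark}[Maximum likelihood breaks at $1/B$]\label{rem:mle}
Take $d=1$ and $\theta^\star=B\ge4$. Let $x=1$ with probability $1/B$, and $x=1/B$ otherwise. For large $n$, a CTL adversary with $\alpha=2/B$ can set every label at $x=1$ to $0$. The derivative of the debiased log-loss at $\theta=0$ then tends to $\E[(\frac12-\tilde z)x]\ge(1-\sigma(1))/B>0$. So the fitted parameter is negative, and every comparison is ranked the wrong way.
\end{remark}

\begin{remark}[Why win rate]
The adversary can overwrite all labels of a prompt with probability $\alpha/2$ and reward gap $B$. Every algorithm therefore loses $\Omega(\alpha B)$ in raw reward in the worst case. The same attack costs only $O(\alpha)$ in win rate.
\end{remark}

\noindent\textbf{Large-Margin Halfspaces.}
For a distribution $\mathcal D$ on pairs $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$, let $\OPT_\gamma(\mathcal D)=\min_{\|w\|\le1}\Pr(y\ip wx<\gamma)$. A learner has \emph{ratio} $\Lambda$ if, for every $\mathcal D$ and all $\zeta,\delta\in(0,1)$, with probability $1-\delta$ it returns a classifier with error at most $\Lambda\OPT_\gamma(\mathcal D)+\zeta$. It is \emph{efficient} if it uses $\mathrm{poly}(1/\gamma,1/\zeta,\ln(1/\delta))$ samples, and if training and prediction take time polynomial in this number and $d$. Running times count operations on real numbers, including logarithms and exponentials.

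\section{Reduction to Preference Estimation}
Both of our applications reduce to Definition~\ref{def:problem}.

\subsection{Alignment with Single-Policy Coverage}
Given $\hat p$ and an integer $\ell\ge2$, the policy $\hat\pi_\ell$ draws $a_1,\dots,a_\ell$ independently from $\pi_{\mathrm{sft}}(\cdot|s)$. It returns the $a_i$ that maximizes $\min_{j\ne i}\hat p(\phi(s,a_i)-\phi(s,a_j))$. The next result is proved in Appendix~\ref{app:policy}.

\begin{proposition}\label{prop:policy}
If $\pi^\dagger(\cdot|s)\le C^\dagger\pi_{\mathrm{sft}}(\cdot|s)$ for all $s$, then
\[
\Gap(\hat\pi_\ell,\pi^\dagger)\le e^{-\ell/C^\dagger}+4\ell^2\err(\hat p).
\]
\end{proposition}

\subsection{Agnostic Learning with a Margin}
The second reduction turns a tolerance into an approximation ratio. Its proof is in Appendix~\ref{app:boost}.

\begin{proposition}\label{prop:boost}
Let $\gamma\le1/2$, $B=(2/\gamma)\ln(1/\gamma)$ and $32\le g\le B/2$. Suppose that, for $\epsilon=\infty$ and $\alpha\le g/B$, an estimator achieves $\err(\hat p)\le1/g$ with probability $1-\delta$ whenever $n\ge\mathrm{poly}(B,\ln(1/\delta))$, with training and prediction time $\mathrm{poly}(n,d)$. Then some efficient learner has ratio $4B/g$ at margin $\gamma$.
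\end{proposition}

\section{Preference Estimation Under Private and Corrupted Labels}
Throughout, $B$ exceeds a sufficiently large universal constant. Put $L=\ln B$ and
\begin{gather*}
K=\lceil L^{1/5}\rceil,\qquad J=\lfloor\tfrac14\log_7L\rfloor,\qquad R=7^J,\qquad q=K^J,\qquad g=q^{1/10},\qquad t=\sqrt{8/q},\\
\Gamma=e^{L^{1/4}},\qquad M=\lceil B\Gamma^2\rceil,\qquad N=\Gamma^{4R},\qquad\lambda=q/B,\qquad\eta=g^{-2},\qquad\tau=B^{-2.1}.
\end{gather*}
Here $J$ is a number of distance scales, and $K$ is the polynomial degree spent on each scale. Since $R\le L^{1/4}$ and $JK=L^{1/5+o(1)}$, we have
\begin{equation}\label{eq:sizes}
\ln g=\Theta((\ln\ln B)^2),\qquad R\,q^{JK}=\Gamma^{o(1)},\qquad (Nq)^{JK}\le e^{L^{0.7+o(1)}}=B^{o(1)}.
\end{equation}

\subsection{Our Algorithm}
\textbf{Shortest-path features.}
Call two vectors $v,v'$ in the unit ball \emph{adjacent} if $|\ip v{v'}|\ge1/q$. A list of \emph{anchors} $u_1,\dots,u_m$ then defines a graph on $\{1,\dots,m\}$, with shortest-path distance $\dist(j,j')$, possibly infinite. For any vector $v$, let $\dist(v,j)$ be its distance to $j$ when $v$ is appended to this graph as a new vertex. Define
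\[
b(v)=\big(\one\{\dist(v,j)\le3\cdot7^k\}\big)_{1\le j\le m,\ 0\le k<J}.
\]
Call $v$ \emph{crowded} if $1+\|b(v)\|^2>N$. Set $\bar b(v)=0$ if $v$ is crowded and $\bar b(v)=b(v)$ otherwise. The feature vector $\psi(v)=(1,\bar b(v))/\sqrt N$ has norm at most $1$.

\smallskip\noindent\textbf{The random kernel.}
The algorithm maintains a real-valued estimate $F$ of $p^\star$. It divides the unit ball into $X_-=\{F<\eta\}$, $X_+=\{F>1-\eta\}$ and the remaining set $U$. Let
\[
\xi(x)=\tfrac1{\sqrt2}\big(x,\ \sigma^{-1}(F(x))/B\big)\ \text{ for }x\in U,\qquad \xi(x)=0\ \text{ otherwise}.
\]
Then $\|\xi(x)\|\le1$. A \emph{random kernel for $F$} is built in three steps. All draws from the data are uniform, with replacement, and use fresh randomness.
\begin{enumerate}
\item Let $\Sigma'$ be the average of $\xi(x_i)\xi(x_i)^\top$ over $\lceil B^2\rceil$ draws. Put $v(x)=(I+\Sigma'/\lambda)^{-1/2}\xi(x)$.
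\item Choose $m$ uniformly from $\{0,\dots,M-1\}$. Use the vectors $v(x_i)$ of $m$ further draws as anchors.
\item Set $\kappa(x,x')=\ip{\Psi(x)}{\Psi(x')}$, where
\[
\Psi(x)=\Big(\one_{X_-}(x),\ \one_{X_+}(x),\ \xi(x)\otimes\psi(v(x))^{\otimes JK}\Big).
\]
\end{enumerate}
At most one block of $\Psi(x)$ is nonzero, so $\|\Psi(x)\|\le1$. The last block contributes $\ip{\xi(x)}{\xi(x')}\ip{\psi(v(x))}{\psi(v(x'))}^{JK}$ to $\kappa$. Thus $\kappa$ can be evaluated by a matrix inversion and breadth-first search.

\begin{algorithm}[H]
\caption{Private and Robust Preference Estimation}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $F\equiv1/2$ and $T=\lfloor B^{4.3}\rfloor$
\REPEAT
\STATE Draw a random kernel $\kappa$ for $F$
\STATE For each $i$, compute $G_i=\frac1n\sum_{j=1}^n(\tilde z_j-F(x_j))\,\kappa(x_i,x_j)$
\STATE If some $i$ has $|G_i|\ge\tau$, pick one and update $F\leftarrow F+\tau\,\mathrm{sign}(G_i)\,\kappa(x_i,\cdot)$
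\UNTIL{$\lceil\log_2(2(T+1)/\delta)\rceil$ consecutive kernels have caused no update}
\STATE \textbf{Return} $\hat p=\min\{1,\max\{0,F\}\}$
\end{algorithmic}
\end{algorithm}

\subsection{Estimation Error Bounds}
The following is our main theorem. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $B_0$ such that the following holds for $B\ge B_0$, $\delta\in(0,1)$, $c(\epsilon)\le\exp((\ln B)^{1/4})$ and $n\ge B^9\ln(e/\delta)$. Suppose that
\[
\alpha\le\frac gB\quad\text{under CTL},\qquad\text{or}\qquad\alpha\le\frac{g}{c(\epsilon)B}\quad\text{under LTC},
\]
where $g=\exp(\Theta((\ln\ln B)^2))$ is defined above. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat p$ with $\err(\hat p)\le1/g$. Training and each evaluation of $\hat p$ take $\mathrm{poly}(n,d)$ time.
\end{theorem}

\begin{remark}
The condition on $c(\epsilon)$ holds for $\epsilon=\infty$, and for every fixed $\epsilon>0$ once $B$ is large. The algorithm is told neither $\alpha$ nor the order of corruption and privatization.
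\end{remark}

The theorem rests on the next lemma, which is proved in Appendix~\ref{app:mask}.

\begin{lemma}[Masking]\label{lem:mask}
To every vector $w$ with $\|w\|\le2$ and every list of anchors, one can assign a function $W$ on the unit ball and a set $\cG$ with the following properties.
\begin{enumerate}
\item[(a)] $W(v)=\ip{u}{\psi(v)^{\otimes JK}}$ for some $u$ with $\|u\|\le B^{0.01}$, and $|W|\le\Gamma^{1/4}$ everywhere.
\item[(b)] For $v\in\cG$, we have $W(v)\in\{0,1\}$, and $W(v)=0$ if $|\ip wv|>t$.
\item[(c)] Let $P$ be a distribution on the unit ball with $\E_P[vv^\top]\preceq\lambda I$. Fix $w$, choose $m$ uniformly from $\{0,\dots,M-1\}$, and draw $m$ anchors independently from $P$. With probability at least $4/5$,
\[
P(\cG^c)\le\frac1{B\Gamma^{3/2}}\qquad\text{and}\qquad P(W\ne1)\le B^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Why a mask helps.}
When the algorithm stops, its residual is nearly orthogonal to every function of small norm in the kernel space. The usual analysis tests the residual against the logit error $\ip{\theta^\star}x-\sigma^{-1}(F(x))$, and one corrupted label can then contribute order $B$. We test against the logit error multiplied by $W$. A corrupted label now contributes only $O(tB)$, while almost all of the honest signal survives.

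\smallskip\noindent\textbf{Why a mask exists.}
The vectors with $|\ip wv|>t$ are covered by the neighborhoods of fewer than $q$ anchors. Writing the indicator of their union as a polynomial may take degree $q$, because the neighborhoods can overlap heavily. We enlarge them to balls in the anchor graph. A fresh example rarely creates a shortcut between two of these few anchors, so it obeys the triangle inequality with respect to them. A packing argument then gives $J=\log_Kq$ families of balls, each with overlap below $K$. The degree drops from $K^J$ to $JK$.

\section{Putting It All Together: Alignment and Halfspaces}
\subsection{Private and Robust Alignment}
\begin{theorem}\label{thm:align}
Under the conditions of Theorem~\ref{thm:main}, let $\ell=\lceil g^{1/3}\rceil$. With probability at least $1-\delta$, for every $C^\dagger$ and every policy $\pi^\dagger\le C^\dagger\pi_{\mathrm{sft}}$,
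\[
\Gap(\hat\pi_\ell,\pi^\dagger)\le\exp(-g^{1/3}/C^\dagger)+5g^{-1/3}.
\]
Sampling from $\hat\pi_\ell$ takes $\ell$ draws from $\pi_{\mathrm{sft}}$ and $\mathrm{poly}(n,d)$ time.
\end{theorem}

This combines Proposition~\ref{prop:policy} with Theorem~\ref{thm:main}.

\smallskip\noindent\textbf{Comparisons with Prior Work.}
For fixed $C^\dagger$ and $\epsilon$, the gap tends to zero as $B\to\infty$, even though $\alpha B$ may exceed every power of $\ln B$. At this corruption level the bounds of \citet{zhou2025unified} are vacuous, and their estimator can reverse every preference. Their results remain preferable when $B$ is small or a linear reward model is required.

\subsection{Large-Margin Halfspaces}
\begin{theorem}\label{thm:half}
There are universal constants $c_0,\gamma_0>0$ and an efficient learner with the following guarantee. For every $\gamma\le\gamma_0$, every distribution $\mathcal D$ and all $\zeta,\delta\in(0,1)$, with probability at least $1-\delta$ it returns a classifier $h$ with
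\[
\Pr_{\mathcal D}(h(x)\ne y)\le\frac{1/\gamma}{\exp\big(c_0(\ln\ln(1/\gamma))^2\big)}\,\OPT_\gamma(\mathcal D)+\zeta.
\]
\end{theorem}

This combines Proposition~\ref{prop:boost} with Theorem~\ref{thm:main}. The ratio is $8\ln(1/\gamma)/(\gamma g)$, and the logarithm is absorbed by $g$.

\smallskip\noindent\textbf{Comparisons with Prior Work.}
The ratio is $o(\gamma^{-1}/\ln^k\gamma^{-1})$ for every $k$, whereas \citet{long2011} and \citet{birnbaum2012} reach $k=1/2$. There is no conflict with \citet{daniely2014}, because our kernels depend on the data.

\section{Discussion and Conclusion}
The polylogarithmic barrier for convex methods is not a barrier for polynomial time, even when the labels are privatized and adaptively corrupted. Three limitations remain. First, we do not obtain a polynomial gain, that is, a tolerance of $B^{-1+c}$ or a ratio of $\gamma^{-1+c}$. Our construction needs both the radius $7^J$ and the degree $JK$ to stay below $\ln B$, which caps the gain $K^J$ at $\exp(O((\ln\ln B)^2))$. Second, the constant $B_0$ is very large, and we have not optimized the exponents. Third, Theorem~\ref{thm:main} excludes extremely small values of $\epsilon$. Whether a polynomial gain is possible is the main question left open.

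\begin{thebibliography}{99}\small
\bibitem[Awasthi et al.(2010)]{awasthi2010} P.~Awasthi, A.~Blum, and O.~Sheffet. Improved guarantees for agnostic learning of disjunctions. \emph{COLT}, 2010.
\bibitem[Awasthi et al.(2022)]{awasthi2022} P.~Awasthi, A.~Das, W.~Kong, and R.~Sen. Trimmed maximum likelihood estimation for robust generalized linear model. \emph{NeurIPS}, 2022.
\bibitem[Awerbuch and Peleg(1990)]{awerbuch1990} B.~Awerbuch and D.~Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem[Birnbaum and Shalev-Shwartz(2012)]{birnbaum2012} A.~Birnbaum and S.~Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. \emph{NeurIPS}, 2012.
\bibitem[Chowdhury et al.(2024)]{chowdhury2024} S.~R. Chowdhury, X.~Zhou, and N.~Natarajan. Differentially private reward estimation with preference feedback. \emph{AISTATS}, 2024.
\bibitem[Daniely(2016)]{daniely2016} A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
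\bibitem[Daniely et al.(2014)]{daniely2014} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. \emph{COLT}, 2014.
\bibitem[Das et al.(2026)]{das2026} S.~Das, S.~Chatterjee, and J.~Batra. Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.
\bibitem[Diakonikolas et al.(2019)]{diakonikolas2019} I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem[Gollakota et al.(2023)]{gollakota2023} A.~Gollakota, P.~Gopalan, A.~Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. \emph{NeurIPS}, 2023.
\bibitem[H\'ebert-Johnson et al.(2018)]{hebert2018} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
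\bibitem[Helmbold and Warmuth(1995)]{helmbold1995} D.~Helmbold and M.~Warmuth. On weak learning. \emph{Journal of Computer and System Sciences}, 1995.
\bibitem[Kakade et al.(2011)]{kakade2011} S.~Kakade, A.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[Long and Servedio(2011)]{long2011} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NeurIPS}, 2011.
\bibitem[Mandal et al.(2024)]{mandal2024} D.~Mandal, A.~Nika, P.~Kamalaruban, A.~Singla, and G.~Radanovi\'c. Corruption robust offline reinforcement learning with human feedback. arXiv:2402.06734, 2024.
\bibitem[Servedio(2003)]{servedio2003} R.~Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 2003.
\bibitem[Shalev-Shwartz et al.(2011)]{shalev2011} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
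\bibitem[Weng et al.(2026)]{weng2026} W.~Weng, Y.~He, and X.~Zhou. Improved bounds for private and robust alignment. \emph{ICML}, 2026. arXiv:2512.23816.
\bibitem[Zhou et al.(2025a)]{zhou2025unified} X.~Zhou, Y.~Wu, and F.~Orabona. A unified theoretical analysis of private and robust offline alignment: from RLHF to DPO. \emph{ICML}, 2025. arXiv:2505.15694.
\bibitem[Zhou et al.(2025b)]{zhou2025square} X.~Zhou, Y.~Wu, W.~Weng, and F.~Orabona. Square$\chi$PO: Differentially private and robust $\chi^2$-preference optimization in offline direct alignment. \emph{ICML}, 2025. arXiv:2505.21395.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:policy}}\label{app:policy}
\begin{proof}
Let $a^*$ be the candidate with the highest reward, and let $\hat a$ be the selected one. Let $D$ be the largest value of $|\hat p-p^\star|$ over the $\ell(\ell-1)$ ordered pairs of candidates, so that $\E D\le\ell^2\err(\hat p)$. Put $\Delta=r^\star(s,a^*)-r^\star(s,\hat a)\ge0$.

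The selection score of $a^*$ is at least $1/2-D$, hence so is that of $\hat a$. It follows that $\sigma(-\Delta)\ge1/2-2D$. For every real $u$,
\[
\sigma(u+\Delta)-\sigma(u)\le2\sigma(\Delta/2)-1\le2\sigma(\Delta)-1\le4D.
\]
Replacing $\hat a$ by $a^*$ therefore changes the gap by at most $4\ell^2\err(\hat p)$.

By rejection sampling, the candidates can be coupled with a response $a'\sim\pi^\dagger(\cdot|s)$ that is one of them except with probability $(1-1/C^\dagger)^\ell$. Take $a^\dagger$ independent of all these given $s$. Then
\[
\E\,\sigma(r^\star(s,a^\dagger)-r^\star(s,a^*))\le\E\,\sigma(r^\star(s,a^\dagger)-r^\star(s,a'))+e^{-\ell/C^\dagger}=\tfrac12+e^{-\ell/C^\dagger},
\]
where the equality holds by symmetry.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boost}}\label{app:boost}
\begin{proof}
\textbf{A weak learner.}
Suppose $\OPT_\gamma(\mathcal D')\le g/(4B)$, with minimizer $w$, and put $\theta^\star=Bw$. Identify the label $-1$ with $0$. For each example $(x,y)$ from $\mathcal D'$, imagine a fresh label drawn according to $p^\star(x)$. If $y\ip wx\ge\gamma$, it differs from $y$ with probability at most $e^{-B\gamma}=\gamma^2\le1/B$.

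The expected fraction of differing labels is thus at most $g/(2B)$. By Hoeffding's inequality, the fraction is at most $g/B$ except with probability $2e^{-n/B^2}$. On this event, the sample is a logistic sample with corruption at most $g/B$, so the estimator returns $\hat p$ with $\err(\hat p)\le1/g$ with high probability. Let $h=\mathrm{sign}(\hat p-1/2)$. If $h$ errs on an example with $y\ip wx\ge\gamma$, then $|\hat p(x)-p^\star(x)|\ge1/4$. Hence $h$ has error at most $g/(4B)+4/g\le1/4$ on $\mathcal D'$.

\smallskip\noindent\textbf{Boosting.}
Let $\omega(u)=\min\{1,\max\{0,1-u\}\}$ and $\varphi(u)=\int_u^\infty\omega$. Then $\varphi\ge0$, $\varphi(0)=1/2$, and $\varphi(u+u')\le\varphi(u)-\omega(u)u'+u'^2/2$. Start with $H\equiv0$. In each round, run the weak learner on the distribution $\mathcal D'$ with density proportional to $\omega(yH(x))$ relative to $\mathcal D$, and add $(\zeta/2)h$ to $H$.

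Put $\beta=\max\{\zeta,(4B/g)\OPT_\gamma(\mathcal D)\}$. As long as $\E\,\omega(yH)\ge\beta$, we have $\OPT_\gamma(\mathcal D')\le g/(4B)$. Then $\E_{\mathcal D'}[yh]\ge1/2$, and $\E\,\varphi(yH)$ decreases by at least $\zeta\beta/4-\zeta^2/8\ge\zeta^2/8$. So within $\lfloor4/\zeta^2\rfloor+1$ rounds some iterate satisfies
\[
\Pr(yH(x)\le0)\le\E\,\omega(yH)<\beta.
\]
Until then, rejection sampling produces each example of $\mathcal D'$ from at most $1/\zeta$ examples of $\mathcal D$ in expectation. We can therefore give each round a polynomial budget of examples, and end the run if the budget is exhausted. Choose the sample sizes so that each round fails with probability $O(\delta\zeta^2)$. Selecting among the classifiers $\mathrm{sign}(H)$ on a validation sample gives error at most $\beta+\zeta$. Rescaling $\zeta$ and $\delta$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
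\begin{proof}
Call $v$ \emph{heavy} if $|\ip wv|>t$.

\smallskip\noindent\textbf{Step 1: few centers.}
Scan the anchors in order. Add an anchor to a set $S$ if it is heavy and is not adjacent to any anchor already in $S$. If $S$ is nonempty, then with $\chi_j=\mathrm{sign}\ip w{u_j}$,
\[
|S|\,t<\Big\langle w,\sum_{j\in S}\chi_ju_j\Big\rangle\le2\sqrt{|S|+|S|^2/q}.
\]
Since $t^2=8/q$, this gives $|S|<q=K^J$.

Call $v$ \emph{novel} if appending it to the list of anchors would enlarge $S$, or would lower $\min\{\dist(j,j'),R\}$ for some $j,j'\in S$. Let $\cG$ be the set of vectors that are neither novel nor crowded. Every $v\in\cG$ has two properties:
\begin{gather}
\text{if $v$ is heavy, then it is adjacent to a member of $S$;}\label{eq:cover}\\
\min\{\dist(j,j'),R\}\le\dist(v,j)+\dist(v,j')\quad\text{for all }j,j'\in S.\label{eq:triangle}
\end{gather}

\noindent\textbf{Step 2: balls with small overlap.}
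For $j\in S$, let $S_k(j)=\{j'\in S:\dist(j,j')\le7^k\}$. Let $k(j)$ be the least $k\ge0$ with $|S_{k+1}(j)|<K^{k+1}$. Since $|S|<K^J$, we have $k(j)<J$. For $k=k(j)$,
\begin{equation}\label{eq:growth}
|S_k(j)|\ge K^k\qquad\text{and}\qquad|S_{k+1}(j)|<K^{k+1}.
\end{equation}
The first inequality holds by minimality if $k\ge1$, and because $j\in S_0(j)$ if $k=0$.

Let $C_k$ be a maximal subset of $\{j\in S:k(j)=k\}$ whose pairwise distances exceed $2\cdot7^k$, chosen greedily in the order of the list. Define
\[
Z_k(v)=\sum_{j\in C_k}\bar b_{j,k}(v),\qquad
W(v)=\prod_{k=0}^{J-1}\prod_{z=1}^{K}\Big(1-\frac{Z_k(v)}z\Big).
\]

Fix $v\in\cG$. Then $Z_k(v)$ counts the $j\in C_k$ with $\dist(v,j)\le3\cdot7^k$. Since $6\cdot7^k<R$, property \eqref{eq:triangle} shows that any two counted anchors are within distance $6\cdot7^k$ of each other. Their sets $S_k(j)$ are disjoint, and all lie in $S_{k+1}(j_0)$ for any one counted anchor $j_0$. By \eqref{eq:growth}, $Z_k(v)<K$. The $k$th inner product in $W(v)$ therefore equals $\one\{Z_k(v)=0\}$, and $W(v)\in\{0,1\}$.

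If $v$ is also heavy, then by \eqref{eq:cover} it is adjacent to some $j\in S$. For $k=k(j)$, maximality gives $j'\in C_k$ with $\dist(j,j')\le2\cdot7^k$. Hence $\dist(v,j')\le3\cdot7^k$, so $Z_k(v)\ge1$ and $W(v)=0$. This proves (b).

Each of the $JK$ factors of $W$ has absolute value at most $q$. Each is also a linear function of $\psi(v)$, with a coefficient vector of norm at most $\sqrt{N(1+|S|)}\le\sqrt{Nq}$. Taking the tensor product of these vectors and using \eqref{eq:sizes} proves (a).

\smallskip\noindent\textbf{Step 3: novel vectors are rare.}
Draw $u_1,\dots,u_M$ independently from $P$ and append them one at a time. The set $S$ only grows, and it grows fewer than $q$ times. For two distinct members of $S$, the number $\min\{\dist(j,j'),R\}$ lies in $\{1,\dots,R\}$ and never increases. So at most $q^2R$ of the $M$ vectors are novel on arrival.

The vector $u_{m+1}$ is independent of $u_1,\dots,u_m$. Thus, for uniform $m$, the expected $P$-measure of the set of vectors that are novel for $u_1,\dots,u_m$ is at most $q^2R/M$. By Markov's inequality, with probability at least $9/10$ this measure is at most $10q^2R/(B\Gamma^2)$.

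\smallskip\noindent\textbf{Step 4: balls are small.}
For any $u$ in the unit ball,
\begin{equation}\label{eq:cap}
P(v\text{ is adjacent to }u)\le q^2\,\E_P\ip uv^2\le q^3/B.
\end{equation}
Given $m$, the number of anchors adjacent to a fixed vector is thus binomial, with mean at most $Mq^3/B\le\Gamma^3/6$. By Lemma~\ref{lem:tails}, it exceeds $\Gamma^3$ with probability at most $2^{-\Gamma^3}$, which is smaller than any fixed power of $1/B$. A union bound and Markov's inequality show that, with probability at least $9/10$, both of the following hold:
\begin{itemize}
\item every anchor has degree at most $\Gamma^3$;
\item the vectors adjacent to more than $\Gamma^3$ anchors have $P$-measure at most $B^{-2}$.
\end{itemize}
On this event, a vector adjacent to at most $\Gamma^3$ anchors is within distance $R$ of at most $2\Gamma^{3R}$ anchors. It is not crowded, because $1+2J\Gamma^{3R}\le N$. Together with Step 3, this gives
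\[
P(\cG^c)\le\frac{10q^2R}{B\Gamma^2}+B^{-2}\le\frac1{B\Gamma^{3/2}}.
\]
Finally, if $W(v)\ne1$, then $v$ is within distance $R$ of $S$. It is then adjacent to one of the at most $2q\Gamma^{3R}$ anchors within distance $R-1$ of $S$. By \eqref{eq:cap}, $P(W\ne1)\le2q^4\Gamma^{3R}/B\le B^{-1/2}$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $\En$ for the average over the $n$ examples, $r=\tilde z-F(x)$ for the residual, and $\bar F$ for $F$ clipped to $[0,1]$. Recall that $c(\epsilon)\le\Gamma$ and $\bar\alpha\le g/B$.

\smallskip\noindent\textbf{Running time.}
Initially $\En r^2=c(\epsilon)^2/4$. Since $|\kappa|\le1$, an update lowers $\En r^2$ by at least $2\tau|G_i|-\tau^2\ge\tau^2$. There are therefore at most $\Gamma^2/(4\tau^2)\le T$ updates, and $\En|r|\le\Gamma$ throughout. To evaluate $\hat p$ at a new point, we replay the updates in order, keeping the current value of $F$ at that point. Training and evaluation thus take $\mathrm{poly}(n,d)$ time.

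\smallskip\noindent\textbf{Test functions.}
Fix an estimate $F$ and a kernel for it. Let $w_0=(\theta^\star/B,-1)/\sqrt2$, so that $\|w_0\|\le1$, and define
\[
A(x)=\ip{w_0}{\xi(x)},\qquad \mathcal E(x)=(p^\star(x)-F(x))\,A(x).
\]
Both functions vanish outside $U$. On $U$ we have $A(x)=(\ip{\theta^\star}x-\sigma^{-1}(F(x)))/(2B)$. Also $A(x)=\ip w{v(x)}$, where $w=(I+\Sigma'/\lambda)^{1/2}w_0$.

If $\|w\|\le2$, take $W$ and $\cG$ from Lemma~\ref{lem:mask}, regard them as defined on $x$ through $v(x)$, and set
\[
h_0=A\,W\,\one_{\cG}/t.
\]
Otherwise set $h_0=0$. By part (b) of the lemma, $|h_0|\le1$. We use two claims, proved in Appendix~\ref{app:claims}.

\begin{claim}\label{clm:link}
On $U$, we have $\mathcal E\ge2(p^\star-F)^2/B$ and $\mathcal E\ge\eta A^2/4$.
\end{claim}

\begin{claim}\label{clm:uniform}
With probability at least $1-\delta/2$ over the data, the following holds for every $F$ obtainable by at most $T$ updates and every kernel for $F$:
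\begin{gather}
\big|\En[(\tilde z-p^\star)h]\big|\le2g/B\quad\text{for }h\in\{\one_{X_-},\one_{X_+},A,h_0\},\label{eq:noise}\\
\err(\bar F)\le\En|\bar F-p^\star|+1/B.\label{eq:gen}
\end{gather}
\end{claim}

Condition on a dataset for which Claim~\ref{clm:uniform} holds. Only the algorithm's own randomness remains. Call $F$ \emph{inaccurate} if $\En|\bar F-p^\star|>7/g^2$. We show that, for an inaccurate $F$ reached by the algorithm, a random kernel causes an update with probability at least $1/2$.

\smallskip\noindent\textbf{Consequence of no update.}
If a kernel causes no update, then
\[
\|\En[r\Psi]\|^2=\frac1n\sum_ir_iG_i\le\Gamma\tau\le B^{-2.08}.
\]
Hence
\begin{equation}\label{eq:orth}
|\En[rh]|\le B^{-1.03}\le t/B\qquad\text{whenever }h=\ip u\Psi\text{ with }\|u\|\le B^{0.01}.
\end{equation}
This covers $\one_{X_-}$ and $\one_{X_+}$. It covers $A$, because the first coordinate of $\psi$ is the constant $N^{-1/2}$ and $N^{JK/2}\le B^{0.01}$. By Lemma~\ref{lem:mask}(a), it also covers $AW$ when $\|w\|\le2$.

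\smallskip\noindent\textbf{Case 1: $\En A^2>\lambda$.}
If some kernel caused no update, then Claim~\ref{clm:link}, \eqref{eq:noise} and \eqref{eq:orth} would give
\[
\frac\eta4\,\En A^2\le\En\mathcal E=\En[rA]-\En[(\tilde z-p^\star)A]\le\frac{3g}B.
\]
This means $\En A^2\le12g^3/B\le\lambda$, a contradiction. So every kernel causes an update.

\smallskip\noindent\textbf{Case 2: $\En A^2\le\lambda$.}
Let $\Sigma=\En[\xi\xi^\top]$. Since $\E\|\Sigma'-\Sigma\|_{\mathrm F}^2\le B^{-2}$, we have $\|\Sigma'-\Sigma\|_{\mathrm{op}}\le\lambda$ with probability at least $1-q^{-2}\ge9/10$. On this event $\Sigma\preceq\Sigma'+\lambda I$, and so
\[
\En[v(x)v(x)^\top]\preceq\lambda I,\qquad
\|w\|^2=\|w_0\|^2+\frac{w_0^\top\Sigma'w_0}\lambda\le1+\frac{\En A^2+\lambda}\lambda\le3.
\]
The anchors are drawn independently of $\Sigma'$. Lemma~\ref{lem:mask}(c) therefore applies, with $P$ the empirical law of $v(x)$. With overall probability at least $\frac9{10}\cdot\frac45>\frac12$, its two conclusions hold as well. Suppose that they hold and that there is no update. We derive a contradiction.

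On $U$ we have $|r|\le c(\epsilon)\le\Gamma$, and $A=0$ elsewhere. By \eqref{eq:orth}, Lemma~\ref{lem:mask} and \eqref{eq:noise},
\begin{align*}
\En[\mathcal EW\one_\cG]
&=\En[rAW]-\En[rAW\one_{\cG^c}]-t\,\En[(\tilde z-p^\star)h_0]\\
&\le\frac tB+\frac{\Gamma\cdot\Gamma^{1/4}}{B\Gamma^{3/2}}+\frac{2tg}B\le\frac{4tg}B.
\end{align*}
The function $W\one_\cG$ is the indicator of a set of empirical measure at least $1-2B^{-1/2}$. Claim~\ref{clm:link} and the Cauchy--Schwarz inequality now give
\[
\En[|p^\star-F|\one_U]\le\sqrt{2tg}+2B^{-1/2}\le2.5/g^2,
\]
where we used $t=\sqrt8\,g^{-5}$.

On $X_-$ we have $|\bar F-p^\star|\le\eta+p^\star$. Moreover,
\[
\En[p^\star\one_{X_-}]=\En[F\one_{X_-}]+\En[r\one_{X_-}]-\En[(\tilde z-p^\star)\one_{X_-}]\le\eta+3g/B.
\]
The same argument applies on $X_+$, with $1-p^\star$ in place of $p^\star$. Adding the three regions,
\[
\En|\bar F-p^\star|\le2.5/g^2+4\eta+6g/B\le7/g^2.
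\]
This contradicts the inaccuracy of $F$.

\smallskip\noindent\textbf{Conclusion.}
The algorithm visits at most $T+1$ estimates. On reaching an inaccurate one, it stops there with probability at most $\delta/(2(T+1))$. So, except with total probability $\delta$, Claim~\ref{clm:uniform} holds and the final estimate is not inaccurate. Then \eqref{eq:gen} gives $\err(\hat p)\le7/g^2+1/B\le1/g$.
\end{proof}

\section{Proofs for Claims}\label{app:claims}
\begin{proof}[Proof of Claim~\ref{clm:link}]
Fix $x\in U$. Let $f=\sigma^{-1}(F(x))$ and $\Delta=\ip{\theta^\star}x-f=2BA(x)$. Then $p^\star-F=\sigma(f+\Delta)-\sigma(f)$ has the sign of $A$. Since $\sigma'\le1/4$, we have $|A|\ge2|p^\star-F|/B$, which gives the first inequality.

For the second, note that $|(\ln\sigma')'|\le1$ and $\sigma'(f)=F(1-F)\ge\eta/2$. Hence
\[
|p^\star-F|\ge\frac\eta2\big(1-e^{-|\Delta|}\big)\ge\frac\eta4\min\{|\Delta|,1\}\ge\frac\eta4|A|.\qedhere
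\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:uniform}]
An estimate $F$ together with a kernel for it has a finite \emph{description}. The description lists the indices drawn for each of at most $T+1$ kernels, and one index and one sign for each update. Kernels that caused no earlier update need not be listed. Since $M\le B^2$ and $T\le B^{4.3}$, a description mentions at most $B^{6.4}$ indices, and there are at most $n^{B^{6.4}}$ descriptions. For a fixed description, $F$ and the four test functions depend only on $\theta^\star$ and on the features at the mentioned indices. They do not depend on any label.

Fix a description and a test function $h$, so that $|h|\le1$, and condition on all the features.

\smallskip\noindent\emph{LTC case.}
Let $\tilde z^0_i$ be the debiased private label before corruption. The variables $(\tilde z_i^0-p^\star(x_i))h(x_i)$ are independent and centered, and each lies in an interval of length at most $\Gamma$. Corruption changes their average by at most $c(\epsilon)\alpha$.

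\smallskip\noindent\emph{CTL case.}
Let $\bar y_i$ be the corrupted label before privatization, and write
\[
\tilde z-p^\star=(y-p^\star)+(\bar y-y)+(\tilde z-\bar y).
\]
The middle term contributes at most $\alpha$. The first term is independent across examples and centered. So is the last, conditionally on all the $y_i$ and $\bar y_i$. Both lie in intervals of length at most $\Gamma$.

\smallskip
By Hoeffding's inequality, each centered average above exceeds $1/(2B)$ in absolute value with probability at most $2\exp(-n/(2B^2\Gamma^2))$. Outside these events, $|\En[(\tilde z-p^\star)h]|\le\bar\alpha+1/B\le2g/B$.

For \eqref{eq:gen}, condition only on the mentioned features. The others are i.i.d., and they make up all but a $B^{-2.6}$ fraction of the sample. Since $|\bar F-p^\star|\in[0,1]$, Hoeffding's inequality gives \eqref{eq:gen} with the same bound on the failure probability.

There are at most nine events per description. The total failure probability is therefore at most
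\[
18\exp\Big(B^{6.4}\ln n-\frac n{2B^2\Gamma^2}\Big)\le\frac\delta2
\]
for $n\ge B^9\ln(e/\delta)$ and large $B$.
\end{proof}

\section{Auxiliary Results}
\begin{lemma}[Hoeffding and Chernoff bounds]\label{lem:tails}
Let $Y_1,\dots,Y_n$ be independent. If each lies in an interval of length $c$, then for $u>0$,
\[
\Pr\Big(\Big|\frac1n\sum_i(Y_i-\E Y_i)\Big|\ge u\Big)\le2e^{-2nu^2/c^2}.
\]
If each lies in $\{0,1\}$ and $u\ge6\sum_i\E Y_i$, then $\Pr(\sum_iY_i\ge u)\le2^{-u}$.
\end{lemma}

\end{document}
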